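# Moment Tensor Potentials: lower bounds for sparse approximation and a noncrossing spanning set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment Tensor Potentials rest on two theorems: contractions of moment tensors span the invariant polynomials, and these polynomials approximate a tight-binding site energy. We study how far each theorem can be improved.

Consider exponential hopping, positive temperature, and $n\ge16$ separated atoms in a ball of radius at least $Cn$. We prove that any $N$ basis functions, each with at most $n$ factors, leave an error of at least $\exp(-CnN^{8/n})$. This holds however the contractions and the radial functions are chosen. In this setting no rate faster than algebraic holds uniformly in $n$. For a specially constructed entire hopping integral, the algebraic exponent is at most proportional to the temperature.

The spanning theorem, in contrast, can be sharpened. In three dimensions the contractions with outerplanar graphs suffice, and their maximal number of edges is optimal. They do not suffice in higher dimensions.

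## 1 Introduction

Interatomic potentials fitted to quantum-mechanical data are useful only if they are cheap. The cost of a linear potential depends on how many basis functions it has and how hard each one is to evaluate.

Shapeev [1] introduced the Moment Tensor Potentials (MTP) and proved that their basis functions span all invariant polynomials. He also proved exponential convergence in the degree for a tight-binding model with a fixed number $n$ of neighbors. In terms of the number of basis functions he observed algebraic convergence, and he reduced that number by $\ell_0$ regularization.

Later analysis, including that of the related atomic cluster expansion [2], gives upper bounds on the error in terms of the body order [3] and of the size of a total-degree basis [4]. In practice one also selects sparse bases [5] and trains the radial functions [6]. We know of no lower bound for a quantum-mechanical site energy that allows both.

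A basis function is encoded by a multigraph. The role of this graph in the cost of evaluation, and the linear relations between graphs in a fixed dimension, are studied in [7]. Contraction orders for MTP are optimized in [8]. The closest antecedent of our spanning theorem is Kempe's theorem that noncrossing products of $2\times2$ determinants span the $SL_2$-invariants [9, 10]. An inner product of null vectors in three dimensions is the *square* of such a determinant. Kempe's basis therefore contains odd powers, which are not MTP contractions. Three-point information is also known to *separate* point clouds in $\mathbb R^3$ [11], but separation does not imply spanning.

In the present paper we prove two lower bounds on the number of basis functions (Theorems 3.3 and 3.4). We also show that noncrossing contractions suffice (Theorem 3.1). The lower bounds use the rank method familiar from complexity theory [12]. The second of them also uses the classical difference between Hückel and Möbius rings [13].

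The paper is organized as follows. Section 2 fixes the setting. Section 3 states and proves the theorems. Section 4 draws a consequence for the evaluation of MTP.

## 2 Interatomic Potentials

An atomic environment is a tuple $u=(u_1,\dots,u_n)$ in $\mathbb R^d$, and $u_0:=0$. Unless stated otherwise, $d=3$.

### 2.1 Moment Tensor Potentials

Let $\alpha$ be a symmetric $k\times k$ matrix of nonnegative integers, and let $\alpha_i'=\sum_{j\ne i}\alpha_{ij}$. Contract the $k$ moment tensors $\sum_a f_i(|u_a|)u_a^{\otimes\alpha_i'}$, using $\alpha_{ij}$ indices between the $i$-th and the $j$-th. The result is
$$
\sum_{\gamma\in\{1,\dots,n\}^k}\ \prod_{i}f_i(|u_{\gamma_i}|)\prod_{i<j}(u_{\gamma_i}\cdot u_{\gamma_j})^{\alpha_{ij}}. \tag{2.1}
$$
For $f_i(r)=r^{2\alpha_{ii}}$ this is the polynomial $B_\alpha$. As in [1], we require $k\le n$ for the $B_\alpha$. They span the polynomials invariant under $O(d)$ and permutations [1, Theorem 3.1].

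By $\mathcal M(N,K)$ we denote the set of linear combinations of $N$ functions (2.1) with $k\le K$. The entries of $\alpha$ are unrestricted, and every factor of every term may have its own arbitrary radial function.

### 2.2 The Tight-Binding Model

Let $H_{ij}=\varphi(u_i-u_j)$ for $0\le i\neq j\le n$, let $H_{ii}=0$, and let $\theta=k_{\rm B}T>0$. The site energy is $V^{\rm q}(u)=f(H)_{00}$, where
$$
f(z)=\frac{z}{1+e^{z/\theta}}=\frac z2-2\theta\sum_{l\ge1}\frac{z^2}{z^2+\omega_l^2},\qquad \omega_l=(2l-1)\pi\theta. \tag{2.2}
$$
Let $\Omega$ be the set of environments with $|u_i|\le R$ and $|u_i-u_j|\ge r_0>0$ for $0\le i<j\le n$. We study
$$
E_n(N,K):=\inf_{V\in\mathcal M(N,K)}\ \sup_{\Omega}|V^{\rm q}-V|.
$$

## 3 Limits of Moment Tensor Potentials

### 3.1 Representation with Noncrossing Contractions

The *graph* of $\alpha$ has an edge $ij$ whenever $i\ne j$ and $\alpha_{ij}>0$. It is *outerplanar* if its vertices can be placed on a circle so that no two edges, drawn as chords, cross.

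**Theorem 3.1.** *Let $d=3$. Every $B_\alpha$ is a linear combination of polynomials $B_\beta$ with outerplanar graphs and the same $k$, such that $\beta_i'\le\alpha_i'$ and $2\beta_{ii}+\beta_i'=2\alpha_{ii}+\alpha_i'$ for all $i$. In particular, the outerplanar $B_\beta$ span all invariant polynomials.*

We postpone the proof to Section 3.3. An outerplanar graph on at most $n$ vertices ($n\ge2$) has at most $2n-3$ edges. The next statement shows that this count is optimal, and that the theorem fails for $n\ge d\ge4$.

**Proposition 3.2.** *Let $n\ge d$. Every spanning family of polynomials $B_\alpha$ contains one whose graph has at least $(d-1)n-d(d-1)/2$ edges.*

*Proof.* The invariant ring has Krull dimension $D=dn-d(d-1)/2$. Its part of degree at most $m$ therefore has dimension at least $cm^D$. Only $O(m^{n+e})$ matrices $\alpha$ have at most $e$ edges and give degree at most $m$. Hence $n+e\ge D$. ∎

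### 3.2 Approximation Error Estimates

**Theorem 3.3.** *Let $\varphi(v)=\beta_0e^{-q|v|}$ with $\beta_0,q>0$. There is $C=C(\beta_0,q,\theta,r_0)$ such that for $n\ge16$, $R\ge Cn$ and all $N,K\ge1$,*
$$
E_n(N,K)\ \ge\ \exp\big(-Cn\,(2^KN)^{8/n}\big).
$$
*In particular, with a larger constant, $E_n(N,n)\ge\exp(-CnN^{8/n})$, and $E_n(N,n)\ge N^{-C}$ for $n=\lceil\log_2N\rceil\ge16$.*

For fixed $n$ and $R$, the power of $N$ is sharp up to a constant factor. Indeed, $V^{\rm q}$ is holomorphic near the compact real set $\Omega$. By the Bernstein–Walsh–Siciak theorem [14], polynomials of degree $m$ approximate it with error $O(e^{-cm})$. After symmetrization they lie in the span of $O(m^{3n})$ polynomials $B_\alpha$. Thus $E_n(N,n)=O(\exp(-cN^{1/(3n)}))$, with constants depending on $n$ and $R$.

Exponential hopping is the standard example mentioned in [1], but it is not analytic at the origin. The next example satisfies the analyticity hypothesis of [1, Theorem 3.2] and makes the role of temperature explicit.

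**Theorem 3.4.** *For every $A\ge1$ there is an entire radial hopping integral $\varphi$, with Gaussian decay, that has the following property. For every odd $n\ge17$ there is a finite set of environments, with separation at least $1$ and radius $O_A(n)$, on which every $V\in\mathcal M(N,K)$ with $N\le2^{An}$ and $K\le An$ has root-mean-square error at least*
$$
\theta^2e^{-\pi\theta(n+1)/2}\qquad\text{for all }0<\theta\le1.
$$

Take $A=1$ and $n\approx\log_2N$. Then no error bound $O(N^{-\kappa})$ that is uniform in $n$ and $R$ can have $\kappa>\pi\theta/(2\ln2)$ when $K=n$. At $\theta=1/n$, even the accuracy $n^{-2}/8$ requires more than $2^n$ basis functions.

Both proofs rely on the following observation.

**Lemma 3.5.** *Suppose that all atoms lie on a ray from the origin, and that each position depends either only on a parameter $a$ or only on a parameter $b$. For $V\in\mathcal M(N,K)$, the matrix $V(a,b)$ has rank at most $2^KN$.*

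*Proof.* On a ray, with $x_j=|u_j|$, the function (2.1) equals $\prod_{i}\sum_jf_i(x_j)x_j^{\alpha_i'}$. Each factor is a function of $a$ plus a function of $b$. Expanding the product gives at most $2^K$ terms of rank one. ∎

We also need to recover coefficients from values.

**Lemma 3.6.** *Let $m,D\ge1$ and $j\in\mathbb N^m$ with $|j|\le D$. There is a linear combination $\lambda_j$ of evaluations at $(D+1)^m$ points of $[\frac12,1]^m$ that returns the coefficient of $a^j$ in every polynomial of total degree at most $D$. The absolute values of its weights sum to at most $4^m28^D$.*

*Proof.* Expand the polynomial in the at most $2^{m+D}$ Chebyshev products $\prod_iT_{l_i}(4a_i-3)$ with $|l|\le D$. By discrete orthogonality on the Chebyshev grid, each expansion coefficient is a combination of values with total weight at most $2^m$. Each product is bounded by $14^{|l|}$ on the torus $|a_i|=1$, and hence so are its monomial coefficients. ∎

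*Proof of Theorem 3.3.* We consider a chain of weakly coupled dimers, compute the leading term that involves all of them, and show that this term is far from every kernel of low rank. Rescale so that $\beta_0=q=1$. All constants below are independent of $n$, $N$ and $K$.

*Step 1.* Place the atoms on a ray at $0=x_0<\dots<x_n$, and let $s_j=e^{-2(x_j-x_{j-1})}$. The entries of $H$ are products of consecutive $\sqrt{s_j}$. Fix $s_*\le e^{-2r_0}$ with $2\sqrt{s_*}/(1-\sqrt{s_*})\le\theta$.

For complex $|s_j|\le s_*$ we have $\|H\|\le\theta$. Since $V^{\rm q}$ is even in each $\sqrt{s_j}$, it is a holomorphic function of $s$ on this polydisc. It is bounded there by a constant $C_0$.

Eliminating the atoms one by one with Schur complements gives
$$
(z-H)^{-1}_{00}=\frac1{z-s_1\rho_1},\qquad \rho_j=F(s_{j+1}\rho_{j+1}),\qquad\rho_n=F(0)=\frac1z,
$$
where
$$
F(\tau)=\tau+\frac{(1+\tau)^2}{z-\tau},\qquad F'(\tau)=\frac{(z+1)^2}{(z-\tau)^2}.
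$$
Here $\rho_j$ is the quadratic form of the resolvent of atoms $j,\dots,n$ on the vector $(e^{x_j-x_i})_{i\ge j}$.

*Step 2.* Let $\vartheta=\arg(1+{\rm i}/\omega_1)$ and $m_0=\lfloor(n-1)/4\rfloor$. Choose $m\in\{m_0,2m_0\}$ with $|\cos4m\vartheta|\ge\frac12$. Then $2m+1\le n$ and $m-1\ge n/8$.

Put $\eta=s_*/224$ and $\sigma=\delta\omega_1^2\le s_*$, where the small constant $\delta\le\frac18$ is fixed in Step 3. For $y,a_i,b_i\in[\frac12,1]$, with $b_0=a_{m+1}=1$, let
$$
s_{2i}=\sigma a_ib_i\ \ (1\le i\le m),\qquad s_{2i+1}=\frac{\eta y}{b_ia_{i+1}}\ \ (0\le i\le m),\qquad s_j=\eta y\ \ (j>2m+1).
$$
A second family is obtained by halving $s_{2m+1}$. Both families lie in $\Omega$ if $R\ge Cn$. Since $e^{-2x_j}=s_1\cdots s_j$, Lemma 3.5 applies to both for each fixed $y$.

Let $W(y,a,b)$ be the difference of the two site energies. It is holomorphic and bounded by $2C_0$ for $|y|\le56$. Every monomial of $V^{\rm q}$ that contains $s_{2m+1}$ also contains $s_1,\dots,s_{2m}$. By the chain rule, the coefficient of $y^{m+1}$ in $W$ is therefore
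$$
G(a,b)=\frac{\eta^{m+1}\sigma^m}{4\pi{\rm i}}\oint_{|z|=2\theta}\frac{f(z)(z+1)^{4m}}{z^3\prod_i(z^2-\sigma a_ib_i)^2}\,dz .
$$
By (2.2),
$$
\frac1{2\pi{\rm i}}\oint\frac{f(z)(z+1)^{4m}}{z^{4m+3+2p}}\,dz=2\theta(-1)^{p+1}\sum_l\omega_l^{-2p-2}\,{\rm Re}\,(1+{\rm i}/\omega_l)^{4m}.
$$
The term $l=1$ dominates, because $\sum_{l\ge2}(2l-1)^{-2}<\frac14$. Hence
$$
G(a,b)=\sum_{j\in\mathbb N^m}g_j\,a^jb^j,\qquad \frac14\le\frac{|g_j|}{\Gamma\,\delta^{|j|}\prod_i(j_i+1)}\le\frac54, \tag{3.1}
$$
where $\Gamma\ge e^{-Cm}$ does not depend on $j$.

*Step 3.* Let $V\in\mathcal M(N,K)$ have error $\varepsilon$. Apply Lemma 3.6 in the single variable $y$, with degree $D\ge m+1$, to the difference of the two values of $V$. This gives a kernel $\tilde G$ with
$$
\operatorname{rank}\tilde G\le2(D+1)2^KN,\qquad |G-\tilde G|\le\varepsilon':=4\cdot28^D(2\varepsilon+C_056^{-D}).
$$

Let $J=Qm$ with an integer $Q\ge1$. Take the functionals $\lambda_j$ of Lemma 3.6 in $m$ variables for degree $2J$, and form the matrix $\big((\lambda_j\otimes\lambda_{j'})\tilde G\big)_{|j|,|j'|\le J}$. Its size $\binom{m+J}{m}$ lies between $Q^m$ and $4^J$.

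The terms of (3.1) with $|j|>2J$ sum to at most $\Gamma(16\delta^2)^J$ in absolute value. The matrix thus differs from $\operatorname{diag}(g_j)$ in norm by at most
$$
c_1^J\big(\Gamma(16\delta^2)^J+\varepsilon'\big),\qquad c_1=4\cdot56^4 .
$$
Fix $\delta\le1/(200c_1)$, and then $D=C_2J$ with a large integer $C_2$. If $\varepsilon\le e^{-C_3J}$ with $C_3$ large, this norm is less than $\Gamma\delta^J/4\le\min_{|j|\le J}|g_j|$. The matrix is then invertible, so
$$
Q^{m-1}\le4C_2m\,2^KN.
$$
This fails for $Q=\lceil C_4(2^KN)^{1/(m-1)}\rceil$ with $C_4$ large. Hence $\varepsilon>e^{-C_3Qm}$ for that $Q$. ∎

*Proof of Theorem 3.4.* We fold a ring onto a ray and let the positions of the atoms control the signs of its bonds.

*Step 1.* Fix a prime $p\ge2^{24A+3}$. For $0<|l|<p$ let $g(l)$ be the Legendre symbol modulo $p$, and let $g(0)=1$. Put $\varphi(v)=\Phi(|v|)$, where $\Phi$ is even and entire,
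$$
\Phi(13p)=\Phi(23p)=1,\qquad\Phi(20p+l)=g(l)\quad(|l|<p),
$$
and $\Phi$ vanishes at all other nonnegative integers. One can take $e^{-r^2}$ times a finite combination of integer translates of $\sin(\pi r)/(\pi r)$.

Let $m=\lfloor(n-3)/6\rfloor\ge n/12$. Place the atoms at
$$
x_0=0,\qquad x_j=(10j+3)p+\xi_j\quad(0<j<n),\qquad x_n=(10n+6)p .
$$
Here $\xi_{6i-2}=a_i$ and $\xi_{6i}=b_i$ for $1\le i\le m$, with $a,b\in\{0,\dots,p-1\}^m$, and all other $\xi_j$ vanish.

The nonzero entries of $H$ correspond to the pairs $(j,j+2)$, $(0,1)$ and $(n-1,n)$. They form a cycle of even length $M=n+1$ with weights $\pm1$. The product of the weights is
$$
S(a,b)=\prod_ig(a_i)\,g(b_i-a_i)\,g(-b_i).
$$

*Step 2.* Conjugation by a diagonal sign matrix shows that $V^{\rm q}$ takes one of two values $V_\pm$, according to $S=\pm1$. These are the averages of $f(2\cos x)$ over the solutions of $e^{{\rm i}Mx}=\pm1$.

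Write $\omega_l=2\sinh\kappa_l$. By (2.2), the Fourier coefficient of $f(2\cos x)$ of even order $k>0$ is
$$
\hat f_k=2\theta(-1)^{k/2}\sum_l e^{-k\kappa_l}\tanh\kappa_l .
$$
The coefficients $\hat f_M,\hat f_{3M},\dots$ have the same sign. Therefore
$$
\Delta:=\tfrac12|V_+-V_-|=2|\hat f_M+\hat f_{3M}+\cdots|\ge3\theta^2e^{-\pi\theta M/2}.
$$

*Step 3.* By the evaluation of Gauss sums, the circulant matrix $(g(b-a))$ has norm at most $\sqrt p+1$. Hence $\|S\|^2\le(4p)^m$. By the Eckart–Young theorem, the mean square distance from $S$ to a matrix of rank $r$ is at least $1-r(4/p)^m$.

The matrix $V-\frac12(V_++V_-)$ has rank $r\le2^{2An}+1\le\frac12(p/4)^m$ by Lemma 3.5. The root-mean-square error is thus at least $\Delta/\sqrt2$. ∎

### 3.3 Proof of Theorem 3.1

We show that no invariant tensor is annihilated by all noncrossing contractions. The obstacle to a direct induction is that a group of tensors may couple to a pseudotensor. We represent pseudotensors by differences of mirror-image diagrams, and control cancellations by a parity argument.

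#### Diagrams

We work over $\mathbb C$. Let $\mathcal H_\ell\subset(\mathbb C^3)^{\otimes\ell}$ be the symmetric traceless tensors, the representation of $SO(3)$ of *spin* $\ell$. Recall that $\mathcal H_a\otimes\mathcal H_b$ contains each spin from $|a-b|$ to $a+b$ exactly once.

Let $U$ be a finite set of vertices with *valences* $\nu_i\ge1$. For $A\subset U$ put $\mathcal H_A=\bigotimes_{i\in A}\mathcal H_{\nu_i}$ and $\nu(A)=\sum_{i\in A}\nu_i$. We write $A+w$ and $A-w$ for adding and removing a vertex.

Let $\Pi_A^a$ be the projector onto the spin-$a$ part of $\mathcal H_A$. Maps on $\mathcal H_A$ are extended by the identity on the other vertices. Projectors of nested or disjoint sets commute. Given a subrepresentation $S\subset\mathcal H_U$, we say that $A$ *has spin* $a$ if $\Pi_A^aS\ne0$. A set may have several spins.

The spin $a$ is *natural* for $A$ if $a\equiv\nu(A)\pmod2$. We put $\bar a=a$ in that case, and $\bar a=a+1$ otherwise. By parity, this rounding preserves the triangle inequalities between the spins of two disjoint sets and of their union.

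To form a *diagram* on $A$, order the vertices on a line, giving vertex $i$ a block of $\nu_i$ slots. Join some slots of different vertices by noncrossing arcs, so that no unjoined slot (a *leg*) lies under an arc. A diagram with $h$ legs defines an equivariant contraction $\mathcal H_A\to(\mathbb C^3)^{\otimes h}$, which kills all spins above $h$. Diagrams without legs are outerplanar multigraphs.

Diagrams are closed under three operations:

- *reversal*, $X\mapsto X^*$;
- *joining* the last $r$ legs of one diagram to the first $r$ legs of another by nested arcs;
- *substituting* a diagram with $h$ legs for a vertex of valence $h$.

Choose a quadratic curve $e(x)\in\mathbb C^3$ with $e(x)\cdot e(y)=(x-y)^2$. The tensors $e(x)^{\otimes\ell}$ span $\mathcal H_\ell$. Listing the highest weight vectors shows that the equivariant maps $\mathcal H_{h-1}\to(\mathbb C^3)^{\otimes h}$ are exactly
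$$
J_\psi:\ e(x)^{\otimes(h-1)}\mapsto\sum_i\psi_i\,\partial_{x_i}\big(e(x_1)\otimes\dots\otimes e(x_h)\big)\Big|_{x_1=\dots=x_h=x},\qquad\sum_i\psi_i=0 .
$$
We call $\psi$ the *profile*. It is *good* if it is integral, $\psi_{h+1-i}=-\psi_i$, and $\psi_1$ is odd.

A linear combination $X$ of diagrams on $A$ with $\bar a$ legs *extracts* spin $a$ from $S$ if $X|_S=J\pi$ with $0\ne\pi:S\to\mathcal H_a\otimes\mathcal H_{U\setminus A}$. Here $J$ is the inclusion if $a$ is natural, and $J=J_\psi$ with a good profile otherwise. In the latter case we always arrange $X^*=-X$. In both cases $X$ then kills every spin of $A$ above $a$.

**Proposition 3.7.** *Let $S\subset\mathcal H_U$ be a nonzero subrepresentation in which $U$ has only spin $\ell$.*

1. *If $\ell$ is natural, some diagram on $U$ extracts $\ell$.*
2. *If $\ell\ge1$ is unnatural, some combination of diagrams on $U$ extracts $\ell$.*

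We prove this by induction on $|U|$. The hypothesis is applied to a proper subset $A$ as follows. If $A$ has only spin $a$ in $S'\neq0$, take the smallest subspace $S_A$ with $S'\subset S_A\otimes\mathcal H_{U\setminus A}$. A combination that extracts $a$ from $S_A$ also extracts it from $S'$.

#### Auxiliary results

**Lemma 3.8.** *Embed $\mathcal H_{\ell_1}$ and $\mathcal H_{\ell_2}$ with $p+r$ and $r+q$ legs, and join $r$ legs, leaving $h=p+q$. When the embeddings are $J_\psi$ or $J_\chi$, put*
$$
\sigma_1=\sum_{i>p}\psi_i,\qquad\sigma_2=\sum_{j\le r}\chi_j,\qquad\sigma_{12}=\sum_{j\le r}\psi_{p+r+1-j}\,\chi_j .
$$
*Define $\kappa$ and $\zeta\in\mathbb C^h$ by the table.*

| Embeddings | $\kappa$ | $\zeta_i$ for $i\le p$ | $\zeta_{p+j}$ for $j\le q$ |
|---|---|---|---|
| inclusion, inclusion | $1$ | $1$ | $0$ |
| $J_\psi$, inclusion | $\sigma_1$ | $\psi_i+2\sigma_1$ | $0$ |
| $J_\psi$, $J_\chi$ | $\sigma_{12}-2\sigma_1\sigma_2$ | $\kappa-\sigma_2\psi_i$ | $\sigma_1\chi_{r+j}$ |

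*The resulting map $X$ is nonzero on spin $h$ if $\kappa\ne0$. If spin $h-1\ge1$ occurs, then $X-X^*$ acts on it as a nonzero multiple of the map with profile $(\zeta_i-\zeta_{h+1-i})_i$. This profile is good if $\zeta$ is integral and $\zeta_1-\zeta_h$ is odd.*

*Proof.* Choose $e_\infty,e_0$ with $e_\infty\cdot e(x)=1$ and $e_0\cdot e(x)=x$. Let $E=e_\infty^{\otimes h}$, and let $E_i$ be $E$ with $e_0$ in position $i$. Then $E$ has spin $h$, and $E_i-E_j$ has spin $h-1$. Pairing with $E_i-E_j$ reads off the difference of two entries of a profile.

Apply $X$ to $e(x)^{\otimes\ell_1}\otimes e(y)^{\otimes\ell_2}$, and put $\delta=x-y$. Each arc contributes a squared difference of two slot variables, to which the derivatives in $J_\psi$ and $J_\chi$ are applied. In the three cases, pairing with $E$ gives
$$
\delta^{2r},\qquad2\kappa\delta^{2r-1},\qquad2\kappa\delta^{2r-2}.
$$
Pairing with $E_i$ gives, up to a term independent of $i$,
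$$
\zeta_i\delta^{2r+1},\qquad\zeta_i\delta^{2r},\qquad2\zeta_i\delta^{2r-1}.
$$
Each spin occurs at most once in $\mathcal H_{\ell_1}\otimes\mathcal H_{\ell_2}$, so the claims follow. ∎

A *cut* of $S$ is a tuple $(A,w,a,b)$ with $w\notin A$, $a,b\ge1$ and $\Pi_A^a\Pi_{A+w}^bS\ne0$. Its *level* is $(\bar a+\bar b-\nu_w)/2$. In the next two lemmas we assume that a cut exists, denote the least level by $t$, and assume:

**(Z)** No nonempty proper subset $A$ with $\nu(A)$ even has spin $0$.

Consider a diagram on $A+w$, with $w$ last, in which $A$ carries $s$ legs and is joined to $w$ by $e$ arcs. It kills the component with spins $(a,b)$ unless
$$
\bar a\le s+e,\qquad\bar b\le s+\nu_w-e. \tag{3.2}
$$
A surviving component is therefore of one of three kinds:

- a cut of level at most $s$;
- $a=0$ and $b=\nu_w$, in which case the subdiagram on $A$ has at most $2s$ legs;
- $b=0$ and $a=\nu_w$, in which case the whole diagram has at most $2s$ legs.

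**Lemma 3.9.** *Let $X$ be a diagram with $h$ legs on a nonempty set $W\subsetneq U$.*

*(a) If $h\le2t$, then $X\Pi_W^0S=0$.*

*(b) If $W=A+w$, with $w$ last and $A\neq\emptyset$ carrying fewer than $t$ legs, then $XS=0$.*

*(c) If $XS\ne0$, then the first $\min(t,h)$ legs belong to one vertex, and so do the last $\min(t,h)$. If moreover $|W|\ge2$, then $h\ge2t$.*

*Proof.* By the list above, (b) for $W$ follows from (a) for $A$ and $W$. We prove (a) by induction on $|W|$.

By (Z) we may assume that $h$ is odd. If at most two vertices carry legs, the image of $X$ lies in some $\mathcal H_i\otimes\mathcal H_j$ with $i+j$ odd. This space has no invariants.

Otherwise choose a vertex $w$ that carries a leg and has vertices with legs on both sides. No arc passes over $w$. One side $A$ carries at most $t-1$ legs. Then $X$ factors through its subdiagram on $A+w\subsetneq W$, which kills $S$ by (b). This proves (a) and (b).

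For (c), suppose that legs $s$ and $s+1$ belong to different vertices, with $s<t$. Then (b) applies to the subdiagram ending at the owner of leg $s+1$. The other end is symmetric.

Finally let $h<2t$ and $|W|\ge2$. Then $h\geq1$ by (Z), and all legs belong to one vertex. Now (b) applies to that vertex and a nonempty side of it. ∎

By (c), any profile extracted on a proper subset is constant on its first $t$ entries and on its last $t$ entries.

**Lemma 3.10.** *Let $(A,w,a,b)$ be a cut of level $t$ with $a+b$ minimal, and suppose that Proposition 3.7 holds for $A$. There is a combination $X$ on $A+w$ with $h=\bar b$ legs such that, on $S$,*
$$
X=X\Pi_A^a\Pi_{A+w}^b=J\pi,\qquad\pi\neq0 .
$$
*If $b$ is natural, $J$ is the inclusion. Otherwise $1\le t\le h$ and $J=J_\tau$, where $\tau_i=\mathbf 1_{i\le t}-\mathbf 1_{i>h-t}$.*

*Proof.* Extract $a$ from $\Pi_A^a\Pi_{A+w}^bS$ and join $\bar a-t$ legs to $w$, so that $A$ keeps $t$ legs. If $b$ is unnatural, subtract the reversal.

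The result kills every component in which $A$ has spin above $a$ or $A+w$ has spin above $b$. By minimality, no other cut with these $A$ and $w$ remains. Components with a zero spin are killed by (3.2) and Lemma 3.9(a).

Note that $t\ge1$ unless both spins are natural. If $a$ is natural, use the first row of Lemma 3.8. Otherwise use the second row, with $\psi_1=\dots=\psi_t$. It gives $\kappa=-t\psi_1\ne0$ and $\zeta_i=(1-2t)\psi_1\ne0$ for $i\le t$. ∎

#### The natural case

*Proof of Proposition 3.7(1).* If $\ell\ge1$, adjoin a vertex of valence $\ell$. An irreducible part of $S$ then becomes an invariant tensor on a set $U'$, with $|U'|\le|U|+1$ and $\nu(U')$ even. We replace $S$ by its span. It suffices to find a diagram without legs that is nonzero on it, since the added vertex can be rotated to the end and deleted. This is clear for $|U'|\le2$.

If (Z) fails for $A$, then $A$ and its complement have at least two vertices each. Apply the induction hypothesis to both.

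Otherwise, some pair of vertices has a nonzero spin because $|U'|\geq3$, so a cut exists. Take $X$ from Lemma 3.10. The complement of $A+w$ is nonempty and has fewer than $|U|$ vertices. Extract $b$ on it from $\pi(S)$, and join all legs.

If $b$ is natural, the result is nonzero. Otherwise the second profile $\chi$ is good and constant on its first and last $t$ entries. The third row of Lemma 3.8 then gives $\kappa=-2t\chi_1\ne0$. ∎

#### The unnatural case

*Proof of Proposition 3.7(2).* Suppose that the statement fails for $S$. Steps 1–3 show that all valences are equal. Steps 4–6 exclude that case by adding one vertex at a time to a cut of least level.

*Step 1. No natural spin can be extracted on a set $A$ with $2\le|A|<|U|$.* Otherwise, replace $A$ by one vertex (or by none, for spin $0$), apply the induction hypothesis to $\pi(S)$, and substitute. In particular, (Z) holds.

If $|U|\ge3$, it also follows that $S$ is antisymmetric in any two vertices of equal valence. Indeed, the symmetric part of such a pair consists of its even spins. The least even spin that occurs would be extracted by a two-vertex diagram plus its reversal.

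*Step 2.* Let $z\in U$, and let $j$ be the least nonzero spin of $U-z$. We claim that the following cannot hold:
$$
j<\ell+\nu_z,\quad\text{and all diagrams on $U-z$ with $\bar j$ legs kill }\Pi^0_{U-z}S. \tag{3.3}
$$
If it did, a combination extracting $j$ from $\Pi^j_{U-z}S$ would extract it from $S$. Join it to $z$ so that $\ell+1$ legs remain. Then
$$
p=\tfrac12(\bar j+\ell+1-\nu_z)\ge1,\qquad q=\tfrac12(\nu_z+\ell+1-\bar j)\ge1 .
$$
In Lemma 3.8, $\zeta_1-\zeta_h$ equals $1$ or $\psi_1+2\sigma_1$. We obtain a good profile, a contradiction.

*Step 3. All valences equal $\ell$, $\ell$ is odd, $S$ is antisymmetric, and $2t<\ell$.*

Call $z$ *active* if $U-z$ has a spin below $\ell+\nu_z$. For an inactive vertex, the angular momentum operators satisfy $\mathbf J_U\cdot\mathbf J_z=-\ell\nu_z$ on $S$. These products sum over $z$ to $\ell(\ell+1)>0$, so an active vertex exists. For every active $z$, Step 2 shows that $U-z$ has spin $0$. Hence $\nu_z=\ell$, and $\nu(U-z)$ is odd by (Z).

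Fix an active $z$ and another vertex $w$. Adjoin a vertex $v$ of valence $\ell$, and project $\mathcal H_{U-z-w}$ onto one copy of $\mathcal H_{\nu_w}$, regarded as a vertex $o$. For suitable choices, an irreducible part of $S$ yields an invariant tensor $\lambda$ on $\{v,z,w,o\}$ in which $\{v,z\}$ has spin $0$. Every spin of $\{v,z\}$ in $\lambda$ is a spin of $U-z$ in $S$.

Through the curve $e$, regard $\lambda$ as a functional on invariant polynomials in $x_v,x_z,x_w,x_o$. Write $[vz]=x_v-x_z$, and similarly for other pairs. These polynomials split into lines indexed by the spin $j$ of $\{v,z\}$. The $j$-th line has parity $(-1)^j$ under $v\leftrightarrow z$. Multiples of $[vz]^{2\ell-j}$ involve only spins at most $j$.

Suppose that $w$ is inactive. Then $\lambda$ kills all multiples of $[vw]$. The two polynomials
$$
[vz]^{2\ell-1}[wo]^{2\nu_w-1}\big([vw][zo]\mp[vo][zw]\big)
$$
span the lines of spin $0$ and $1$, and $\lambda$ takes opposite values on them. So $U-z$ has spin $1$. A diagram with one leg kills spin $0$, which gives (3.3), a contradiction.

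Thus all vertices are active and have valence $\ell$. Consequently $\ell$ is odd and $|U|$ is even. A single vertex does not have spin $0$, so $|U|\ge4$. By Step 1, $S$ is antisymmetric. Pairs then have odd spins, so cuts exist and $t$ is defined.

By antisymmetry in $z$ and $w$, $\lambda$ kills $([vz][vw][oz][ow])^\ell$. This polynomial involves only spins at most $\ell$. Its spin-$0$ part is nonzero. To see this, set $x_w=0$ and take the leading coefficient in $x_o$, which gives $(x_v-x_z)^\ell x_v^\ell$. The invariant functional $x_v^{2\ell-i}x_z^i\mapsto(-1)^i/\binom{2\ell}i$ is positive on it.

Hence $U-z$ has a spin $j$ with $1\le j\le\bar j\le\ell$. If $2t\ge\ell$, Lemma 3.9(a) would give (3.3). Therefore $2t<\ell$.

*Step 4. If the two parts of a partition $U=U_1\sqcup U_2$ jointly have spins $\ell_1,\ell_2\ge1$, then*
$$
r:=\tfrac12(\bar\ell_1+\bar\ell_2-\ell-1)\ge t. \tag{3.4}
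$$
First, $\bar\ell_i\ge t$. Otherwise $\ell_i<\ell$, and $U_i$ with any other vertex gives a cut of level at most $\bar\ell_i<t$.

Suppose that $r<t$, with $\ell_1+\ell_2$ minimal. Extract both spins from this component and join $r$ legs. Then $p,q\ge1$.

Components with a higher spin are killed, and minimality excludes the others with both spins nonzero. The component $(0,\ell)$ could survive only if $\bar\ell_2\ge\ell$. In that case $\bar\ell_1\le2r+1\le2t$, and Lemma 3.9(a) kills it. The component $(\ell,0)$ is symmetric.

The first two rows of Lemma 3.8 give a good profile, as in Step 2. In the third row, both profiles are constant on the joined legs, so
$$
\sigma_1=-r\psi_1,\qquad\sigma_2=r\chi_1,\qquad\sigma_{12}=-r\psi_1\chi_1,\qquad r\ge1 .
$$
Then $\zeta/r$ is integral, and $(\zeta_1-\zeta_h)/r=(2r-3)\psi_1\chi_1$ is odd. This contradiction proves (3.4).

It follows that *every nonzero unnatural spin $b$ of a subset is at least $t$*. This is clear if $b\ge\ell$. If $b<\ell$, the complement has a spin $\ell_2\ge1$ with $\bar\ell_2\le\ell+b$, and (3.4) gives $b\ge t$.

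*Step 5. Let $X=J_\psi\pi$ extract an unnatural spin $b\ge2t-1$ on $B$, where $2\le|B|<|U|$ and $t\ge1$. In $\pi(S)$, each set $B+z$ has a spin at most $b+\ell-2t$.*

Suppose not. By antisymmetry this fails for every $z\in Z:=U\setminus B$. Adjoin a vertex $v$ of valence $\ell$, turning an irreducible part of $\pi(S)$ into an invariant tensor. In it, $Z+v$ has spin $b$, which is natural. Since $|Z+v|<|U|$, some diagram $Y$ on $Z+v$ with $b$ legs is nonzero on this tensor.

If $z$ carries $s$ legs of $Y$, then $B+z$ has a spin at most $b+\ell-2s$. Hence $s<t$ for every $z\in Z$.

Write the vertex order of $Y$ as $Z_1,v,Z_2$. By Lemma 3.9(b), at most one vertex of each $Z_i$ carries legs. So $Z_i$ carries $s_i<t$ legs. Since $b\ge2t-1$, the vertex $v$ carries a leg, and no arc joins $Z_1$ to $Z_2$.

Let $e_i$ arcs join $Z_i$ to $v$. Some nonempty $Z_i$ satisfies $\ell-e_i>s_i$:

- If both are nonempty, take the one with the smaller $e_i$. Then $\ell-e_i>\ell/2>t$.
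- If only one is nonempty, then $\ell-e_i=b-s_i\ge t$.

By (3.2), the subdiagram on $Z_i+v$ is nonzero on a component in which $Z_i$ has spin $\ell_1\le s_i+e_i$ and $Z_i+v$ has spin $\ell_2\le s_i+\ell-e_i$. Lemma 3.9(a) excludes $\ell_1=0$. The case $\ell_2=0$ would require $\ell=\ell_1\le s_i+e_i$, which is false.

Thus $Z_i$ and $U\setminus Z_i$ jointly have spins $\ell_1,\ell_2\ge1$ in $S$, with $\bar\ell_1\le s_i+e_i$ and $\bar\ell_2\le s_i+\ell-e_i+1$. This contradicts (3.4).

*Step 6.* We construct growing sets $B$ and combinations extracting on them unnatural spins $b=h-1$, such that $h\ge2t$ and
$$
P(s):=\psi_1+\dots+\psi_s\equiv\pm\min(s,h-s,t)\pmod{2t},\qquad0<s<h. \tag{3.5}
$$
The sign may depend on $s$. Reaching $B=U$ gives the final contradiction.

Start with $B=A+w$ from Lemma 3.10. The spin $b$ is unnatural, by Step 1 if $B\ne U$, so $t\ge1$. By Step 4, $h>t$, so $\tau\ne0$. Then $h\ge2t$ by Lemma 3.9(c), or by Step 3 if $B=U$. The profile $\tau$ is good and satisfies (3.5).

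Now let $B\ne U$ and $z\notin B$. Let $b'$ be the least spin of $B+z$ in $\pi(S)$.

We first show that $b'\ne0$. Write $B=B_0+z_0$, where $z_0$ was added last. By construction, only one spin $a$ of $B_0$ contributes to $\pi$. If $b'=0$, then $b=\ell$, and $\{z_0,z\}$ has spin $a$. Antisymmetry makes $a$ odd. Since $b=\ell$ is odd and unnatural, $\nu(B_0)$ is odd, so $a$ is natural.

This can happen only at the start, where $B_0=A$. The level formula then gives $a=2t-1$. This is impossible for $|A|\ge2$ by Lemma 3.9(c), and for $|A|=1$ because $\ell>2t$. Hence $b'\ge1$.

Join $r$ legs to $z$ so that $h'=\bar b'$ legs remain. The number $p=h-r$ is the level of the cut $(B,z,b,b')$, so $p\ge t$.

If $b'$ were natural, then $B+z\ne U$ and $r\ge1$. By (3.5), $\kappa=-P(p)\ne0$, contradicting Step 1. So $b'$ is unnatural, and Step 5 gives $r=(b+\ell-b')/2\ge t$.

Subtract the reversal. By Lemma 3.8, after adding the constant $2P(p)$ to $\zeta$, the new profile has partial sums
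$$
P'(s)=Q(s)+Q(h'-s)-Q(h'),\qquad
Q(s)=\begin{cases}P(s),&s\le p,\\ P(p)\,(1+2(s-p)),&s\ge p.\end{cases}
$$
Since $t\le p\le h-t$, we have $Q(s)\equiv\pm\min(s,t)\pmod{2t}$ for $1\le s\le h'$.

Step 4 gives $h'-1\ge t$. Hence $P'(1)$ is odd, and the new profile is good. As at the start, $h'\ge2t$. One of $s$ and $h'-s$ is therefore at least $t$, and (3.5) holds for $P'$. This completes the construction. ∎

*Proof of Theorem 3.1.* It suffices to prove the corresponding identity for the monomials $m_\alpha=\prod_{i\le j}(u_i\cdot u_j)^{\alpha_{ij}}$ in $k$ vectors, and then sum over $\gamma$. Factor out the diagonal terms, discard isolated vertices, and put $\nu_i=\alpha_i'$. We argue by induction on the degree.

By Proposition 3.7(1) with $\ell=0$, the diagrams without legs have no common nonzero null vector among the invariant tensors of $\mathcal H_U$. They therefore span the invariant functionals. Evaluating on $\bigotimes u_i^{\otimes\nu_i}$, we find outerplanar monomials of the same multidegree such that $m_\alpha-\sum c_\beta m_\beta$ vanishes whenever all $u_i\cdot u_i=0$.

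The part of this difference that is harmonic in every variable is then zero. So the difference equals $\sum_i(u_i\cdot u_i)\,p_i$ with multihomogeneous $p_i$. Averaging over $O(3)$ makes each $p_i$ invariant. By the First Fundamental Theorem [15], $p_i$ is a polynomial in the inner products, and the induction hypothesis applies to it. Taking real parts gives real coefficients. ∎

## 4 Practical Implementation

The algorithm of [1, Section 4.1] splits a basis function recursively into two factors and tries to keep the order of these tensors small. Theorem 3.1 shows that a single kind of product is enough. Let $S\odot_rT$ contract the last $r$ indices of $S$ with the first $r$ indices of $T$, in nested order.

**Proposition 4.1.** *Let $d=3$ and $\alpha_i'\le\nu$ for all $i$. Then $B_\alpha$ is a linear combination of basis functions that are each computed from $k$ moment tensors by $k-1$ products $\odot_r$. No index permutation or symmetrization is needed, and no tensor of order above $\nu$ occurs.*

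*Proof.* By Theorem 3.1 it suffices to treat a diagram without legs. If it has at least three vertices, complete its graph to a triangulated polygon. Some ear is neither the first nor the last vertex, so it is joined only to its two neighbors on the line.

One of these neighbors receives at least half of its arcs. Merging the two is a product $\odot_r$, whose order does not exceed the order of that neighbor. The diagram remains noncrossing, and we repeat. The last two vertices are contracted completely. ∎

The proposition also holds for the radial functions $f_{\mu,\nu}(r)=g_\mu(r)r^{-\nu}$ used in [1, Section 5]. To see this, apply the monomial identity to the unit vectors $u_i/|u_i|$. Each factor keeps its index $\mu$, and its order does not increase.

## 5 Conclusion

In three dimensions, the contractions defining MTP can be restricted to noncrossing ones without loss of expressive power. The number of basis functions is a more serious limitation. With at most $n$ factors per function, neither sparse selection nor training of the radial functions gives better than algebraic convergence uniformly in $n$ and $R$ for the models considered here.

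The lower bounds concern site energies, use a radius proportional to $n$, and need a bound on the number of factors. We do not know whether they persist without that bound. Proposition 3.2 suggests a further question. For $d=4$ it requires $3n-6$ edges, which is exactly the maximum for planar graphs, and we do not know whether planar contractions span in that case.
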